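\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,mathrsfs,braket,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{method}{Algorithm}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Ibb}{\mathbb{I}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\cor}{cor}

\begin{document}
\title{Convex Quantum Gradient Descent Without Oracle Access Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum gradient descent on a polynomial can take time logarithmic in the number of variables $n$, at a price exponential in the number of iterations $T$. Nghiem [arXiv:2412.18309] gave a version that needs no oracle and keeps its iterate in the box $[-1/2,1/2]^n$, and proposed strong convexity as the remedy for the dependence on $T$. We show that no algorithm can make this dependence polynomial, even under strong convexity, unless $\mathsf{BQP}=\mathsf{PSPACE}$. Our objective is a sparse positive definite quadratic plus $\sum_i x_i^4$. It is described by a classical circuit of size $\polylog n$, and gradient descent on it stays in the box and converges in $\polylog n$ steps. We prove that estimating one measurement probability of the state of its minimizer, to constant accuracy, is $\mathsf{PSPACE}$-complete. Without the quartic term the problem is in $\mathsf{BQP}$. The construction also shows that nonlinear dynamics can be $\mathsf{PSPACE}$-hard to simulate when all trajectories contract. Finally, for explicitly listed objectives it rules out polylogarithmic quantum space, unless every problem in $\mathsf{P}$ can be solved in polylogarithmic classical space.
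\end{abstract}
\maketitle

\section{Introduction}

A quantum computer can hold a vector with $n$ entries in $\log n$ qubits, and for some problems it can also compute with that vector in time $\polylog n$. The main example is the algorithm of Harrow, Hassidim and Lloyd \cite{hhl} for sparse, well-conditioned linear systems, now usually presented through the quantum singular value transformation \cite{qsvt}. In the language of optimization, it prepares the minimizer of a strongly convex quadratic function.

Classically, quadratic functions are not special. Gradient descent minimizes every smooth, strongly convex function in a number of steps governed by the condition number. It is natural to hope that the exponential quantum speedup extends just as far. Rebentrost et al.\ \cite{rebentrost} gave a quantum gradient descent algorithm for homogeneous polynomials, and Nghiem \cite{nghiem,nghiem2} gave algorithms that need only a classical description of the objective. Their costs are exponential in the number of iterations $T$. Kerenidis and Prakash \cite{kp} argued that a general method should be polynomial in $T$, and achieved this for affine gradients. Ref.~\cite{nghiem} also identifies the exponential as the weak point, and turns to convexity for relief.

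There is a good reason to do so. The usual obstruction to nonlinear quantum algorithms is that nearby trajectories can separate quickly, which would let one distinguish nearly identical states \cite{abrams,liu}. Gradient descent on a strongly convex function brings trajectories together, so this obstruction is absent.

In this work, we show that the hope nevertheless fails, already at degree four. This is the lowest degree of a convex polynomial on $\mathbb{R}^n$ beyond two. Consider
\begin{align}
f(\xbf)=\frac12\,\xbf^{\mathsf T}A\xbf-\bbf^{\mathsf T}\xbf+\sum_{i=1}^n x_i^4, \label{eq:f}
\end{align}
where $A$ is sparse, positive definite and well conditioned. The quadratic part alone is handled by Ref.~\cite{hhl}. The quartic part alone is a separable function of the kind treated in Ref.~\cite{nghiem}. We prove that one constant-accuracy copy of the state of the minimizer of their sum decides, with bounded error, a $\mathsf{PSPACE}$-complete problem (Theorem~\ref{thm:time}). So a classical method that converges in $\polylog n$ steps can carry out any computation that uses $\polylog n$ memory. The same construction limits the second promised advantage of quantum gradient descent, its small number of qubits (Theorem~\ref{thm:space}).

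The difficulty is that the minimizer of a well-conditioned function hardly moves when a small fraction of the data is changed. The computation must therefore be spread over all the variables, and no step may amplify a signal or lose much of it. We encode each stage of a reversible computation as a table over a large finite field, so that consecutive tables are related by permutations of short codewords. A sum of fourth powers separates the correct codeword from all the wrong ones together, which a sum of squares does not. An exact symmetry then keeps the whole descent inside the box.

The paper is organized as follows. Section~\ref{sec:review} defines the problem and reviews earlier results. Section~\ref{sec:main} gives the construction and proves the two theorems. Section~\ref{sec:discussion} discusses their consequences and scope, and Section~\ref{sec:conclusion} concludes. The published tools that we use are stated in Appendix~\ref{sec:prelim}.

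\section{Review of the Problem and Previous Work}
\label{sec:review}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\xbf\|_4^4=\sum_i x_i^4$, and $\ket{\xbf}=\sum_i x_i\ket{i}/\|\xbf\|$. For a set $S$ of coordinates, let $p_S(\xbf)=\sum_{i\in S}x_i^2/\|\xbf\|^2$. If $\|\xbf-\xbf'\|\le\epsilon\|\xbf'\|$ with $\epsilon<1$, then the sine of the angle between the two vectors is at most $\epsilon$. The two states are then within trace distance $\epsilon$, and $|p_S(\xbf)-p_S(\xbf')|\le\epsilon$.

Ref.~\cite{nghiem} works on the box $\mathscr D=[-1/2,1/2]^n$ and stores an iterate $\xbf$ as a block encoding of $\mathrm{diag}(x_1,\dots,x_n)$. Each step calls the previous block encoding several times, which gives a cost of the form $c^T\log n$. At the end, the block encoding is applied to the uniform superposition. This yields $\ket{\xbf}$ with probability $\|\xbf\|^2/n$. The following problem grants an algorithm all the favorable conditions of this setting.

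\begin{definition}[Convex Descent]
\label{def:problem}
An instance consists of integers $n$ and $\kappa$, with $\kappa$ in unary, a function $f$ of the form \eqref{eq:f} with rational data and symmetric $A$, and a set $S\subseteq\{1,\dots,n\}$. It is described by a Boolean circuit that, given $i$, lists the nonzero entries of row $i$ of $A$ with their positions, outputs $b_i$, and says whether $i\in S$. The following are promised.
\begin{enumerate}
\item[(P1)] $\kappa^{-1}\Ibb\preceq A\preceq\Ibb$, each row of $A$ has at most $\kappa$ nonzero entries, and $\|\bbf\|_\infty\le1$.
\item[(P2)] The iterates $\xbf_0=0$, $\xbf_{t+1}=\xbf_t-\frac14\nabla f(\xbf_t)$ all lie in $\mathscr D$.
\item[(P3)] The minimizer $\xbf_*$ of $f$ over $\mathbb{R}^n$ satisfies $\|\xbf_*\|^2\ge n/\kappa$.
\item[(P4)] Either $p_S(\xbf_*)\ge0.9$ or $p_S(\xbf_*)\le0.1$.
\end{enumerate}
The task is to decide which case of (P4) holds. In the \emph{explicit} version, $A$, $\bbf$ and $S$ are listed in full.
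\end{definition}

Promise (P3) says that the read-out just described is efficient. On $\mathscr D$, the Hessian $A+12\,\mathrm{diag}(x_i^2)$ lies between $\kappa^{-1}\Ibb$ and $4\,\Ibb$. Hence the map $\xbf\mapsto\xbf-\frac14\nabla f(\xbf)$ has Lipschitz constant at most $1-1/(4\kappa)$ on $\mathscr D$. Under (P2) the iterates converge to $\xbf_*$, and
\begin{align}
\|\xbf_T-\xbf_*\|\le e^{-T/(4\kappa)}\|\xbf_*\|\le 0.01\,\|\xbf_*\|\qquad\text{for }T=20\kappa. \label{eq:conv}
\end{align}

If the quartic term is deleted, the problem is in $\mathsf{BQP}$. Indeed, then $\|\bbf\|^2=\|A\xbf_*\|^2\ge n/\kappa^3$, so $\ket{\bbf}$ can be prepared by post-selection, and Lemma~\ref{lem:hhl} applies. For $\kappa\le n$, the explicit quadratic version can be solved in quantum space $\mathcal O(\log n)$ by Lemma~\ref{lem:tashma}. If instead the quartic term is kept and $A$ is diagonal, the coordinates decouple and classical sampling suffices.

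Earlier hardness results concern different situations. Quantum lower bounds for nonlinear dynamics \cite{liu,lewis,brustle,ameri} use the growth of distances between nearby states. Efficient algorithms, on the other hand, assume a weak nonlinearity \cite{liu,jennings} or added noise \cite{bravyi}. Gradient descent is known to be hard for nonconvex objectives \cite{fghs}, and online gradient descent can simulate $\mathsf{PSPACE}$ \cite{crw}. Both of these results involve exponentially many iterations. The lower bounds for convex optimization in Refs.~\cite{dg,gkns} count queries to a black box. Linear programming is $\mathsf P$-complete \cite{dlr}, but that reduction uses inequality constraints and gives no good bound on the conditioning. We know of no earlier $\mathsf{PSPACE}$-hardness result for a smooth, unconstrained, well-conditioned convex problem at constant accuracy.

Several of our ingredients are borrowed. Encoding a computation by low-degree polynomials, with a degree reduction after each product, comes from the proof of $\mathsf{IP}=\mathsf{PSPACE}$ \cite{lfkn,shamir,shen}. The refereed games of Feige and Kilian \cite{fk} encode every configuration of a long computation in a similar way. We use reversible register programs in the style of Ben-Or and Cleve \cite{boc}, Bennett's recursion \cite{bennett}, and cancellation by interpolation, which appears in such programs in the work of Cook and Mertz \cite{cm}. The fact that higher powers separate more nearly orthogonal patterns than squares underlies dense associative memories \cite{kh}. Our contribution is a way to make one convex quartic enforce the whole encoded computation.

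\section{Framework for Computing with a Convex Quartic}
\label{sec:main}

\subsection{Matrix programs}

A \emph{matrix program} of order $m$ has registers that hold integer matrices, with rows and columns indexed by $\{0,1\}^m$. All registers start at zero. An instruction is either
\[
Z\leftarrow Z\pm XY\qquad\text{or}\qquad Z\leftarrow Z\pm C,
\]
where the register $Z$ differs from the registers $X$ and $Y$, and $C$ is a constant $0/1$ matrix. Changing the sign undoes an instruction.

Let $E_{uv}$ denote a matrix unit. A program \emph{cleanly computes} a bit $\chi$ if it ends with $\chi E_{00}$ in one register and zero in all the others. Suppose that a program merely leaves $\chi$ in entry $(u,v)$ of a register $X$. Using fresh registers, we load $E_{0u}$ and $E_{v0}$, compute $E_{0u}X$, and then compute $E_{0u}XE_{v0}$. Undoing all instructions except the last, in reverse order, makes the program clean.

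For a prime $q$, write $\Fbb=\Fbb_q$. For $\xi,\zeta\in\Fbb^{2m}$, define the multilinear \emph{generating polynomial}
\begin{align}
\widehat X(\xi,\zeta)=\sum_{u,v\in\{0,1\}^m}X_{uv}\,\xi^{(u,\bar u)}\,\zeta^{(\bar v,v)}. \label{eq:gen}
\end{align}
Here $\bar u$ is the bitwise complement of $u$, and exponents are multi-indices.

Now fix a language and an input of length $N$, and let $\chi=1$ if the input belongs to the language and $\chi=0$ otherwise. We view a one-tape machine for the language as a nearest-neighbor cellular automaton on a ring, with a fixed alphabet $\{0,1\}^{c}$. We may assume that halting configurations are fixed points and that the machine accepts in a unique configuration, which is recognized by the letter in cell $0$.

For a language in $\mathsf{PSPACE}$, a configuration is a string of $m$ bits, with $N\le m\le\poly(N)$. Let $C_{uv}=1$ exactly when $v$ is the successor of $u$. Then $\chi$ is an entry of $C^{2^m}$, which we obtain by $m$ squarings into fresh registers. The value $\widehat C(\xi,\zeta)$ is a sum over $u$ of a product with one factor per cell, and each factor depends on three adjacent letters of $u$. It is therefore the trace of a product of $\mathcal O(m)$ transfer matrices of constant size. The other constants are matrix units, whose generating polynomials are monomials.

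For a language in $\mathsf P$, let the ring size and the running time be $2^m$, with $N\le 2^m\le\poly(N)$. We store a configuration in a \emph{bank} of diagonal matrices $D_a$, where $D_a$ marks the cells that hold the letter $a$. If $V$ is the cyclic shift, the successor has
\[
D'_{a}=\sum (VD_{a_1}V^{\mathsf T})\,D_{a_2}\,(V^{\mathsf T}D_{a_3}V),
\]
where the sum runs over the triples $(a_1,a_2,a_3)$ that the rule sends to $a$. So $\mathcal O(1)$ instructions add the successor to another bank, or subtract it, and restore all scratch registers. To add or subtract the configuration that lies $2^j$ steps ahead, we use one extra bank, reserved for level $j$, and three calls at level $j-1$. The first writes the midpoint into the extra bank, the second advances from there to the target, and the third erases the midpoint. Level $m$ uses $\mathcal O(m)$ registers and $\mathcal O(3^m)$ instructions, and leaves $\chi$ in entry $(0,0)$ of a register. We have obtained the following.

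\begin{lemma}[Matrix programs]
\label{lem:program}
The bit $\chi$ is cleanly computed by a matrix program with these properties.
\begin{enumerate}
\item[(a)] For a language in $\mathsf{PSPACE}$, the program has order $\poly(N)$ and is constructed in time $\poly(N)$. The generating polynomials of its constants can be evaluated in time $\poly(N,\log q)$.
\item[(b)] For a language in $\mathsf P$, the program has order $\Theta(\log N)$, $\mathcal O(\log N)$ registers and $N^{\Theta(1)}$ instructions. The instructions and the entries of the constants can be computed in space $\mathcal O(\log^2N)$.
\end{enumerate}
\end{lemma}

\subsection{From matrix products to local gates}

Our next goal is to multiply generating polynomials by steps that are both reversible and local. Let $q>\max(m+1,4)$. Let $z=(z^{(1)},z^{(2)},z^{(3)})\in(\Fbb^*)^{6m}$ consist of three blocks of $2m$ nonzero variables. We work with $k$ \emph{function registers} $R_1,\dots,R_k:(\Fbb^*)^{6m}\to\Fbb$, initially zero, and two kinds of gates.
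\begin{itemize}
\item A \emph{point gate} names three distinct registers $R,R',R''$ and a function $\psi$. For every $z$, it adds $\psi(z,R(z),R'(z))$ to $R''(z)$.
\item A \emph{line gate} names one variable $z_i$ and a scalar $\omega\in\Fbb^*$. It is applied only when every register is a polynomial of degree at most two in $z_i$. In every register, it multiplies the coefficient of $z_i^2$ by $\omega$.
\end{itemize}

We represent a matrix register $X$ by the six function registers $X^{ab}(z)=\widehat X(z^{(a)},z^{(b)})$, for distinct $a,b\in\{1,2,3\}$. There is also one scratch register $H$. The instruction $Z\leftarrow Z\pm C$ takes six point gates.

For the instruction $Z\leftarrow Z\pm XY$, fix $(a,b)$ and let $c$ be the third block. In the product $X^{ac}Y^{cb}$, the term with coefficient $X_{uv}Y_{v'u'}$ has exponent $(\bar v+v',\,v+\bar v')$ in block $c$. The number of entries equal to $2$ in this exponent is the Hamming distance $d(v,v')$. If $v=v'$, all its entries equal $1$.

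Let $M_\omega$ be the composition of the line gates with scalar $\omega$ on the $2m$ variables of block $c$. It multiplies the above term by $\omega^{d(v,v')}$, and it fixes all multilinear registers. By Lagrange interpolation at zero, there are $\lambda_1,\dots,\lambda_{m+1}\in\Fbb$ such that $\sum_{\omega=1}^{m+1}\lambda_\omega\omega^d$ equals $1$ for $d=0$ and $0$ for $1\le d\le m$. Therefore
\begin{align}
\sum_{\omega=1}^{m+1}\lambda_\omega M_\omega\big(X^{ac}Y^{cb}\big)=\Pi_c\cdot(XY)^{ab}, \label{eq:product}
\end{align}
where $\Pi_c$ is the product of the variables in block $c$.

For each $\omega$ in turn, we apply $M_{1/\omega}$, add $\lambda_\omega X^{ac}Y^{cb}$ to $H$ by a point gate, and apply $M_\omega$. This leaves \eqref{eq:product} in $H$ and changes nothing else. Since $\Pi_c$ never vanishes, a point gate can add $\pm H/\Pi_c$ to $Z^{ab}$, which remains multilinear. We then reverse the gates that filled $H$. At all times $H$ has degree at most two in each variable and the other registers are multilinear, so every line gate is allowed. Doing this for the six pairs $(a,b)$ completes the instruction. We record the outcome.

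\begin{lemma}[Local gates]
\label{lem:gates}
A matrix program with $k_0$ registers that cleanly computes $\chi$ is simulated on $k=6k_0+1$ function registers, with $\mathcal O(m^2)$ gates per instruction. The number of gates does not depend on $q$. If $\chi=0$, all registers end at zero. If $\chi=1$, some register ends as a monomial, and so vanishes nowhere.
\end{lemma}

\subsection{Tables and their codewords}

Suppose that there are $L$ gates. Let $\Omega=\Fbb^k\times(\Fbb^*)^{6m}$. We combine the registers after gate $\ell$ into one \emph{table}
\[
\tau_\ell:\Omega\to\Fbb,\qquad \tau_\ell(\alpha,z)=\sum_{i=1}^k\alpha_iR_i(z),
\]
so that $\tau_0=0$. Each gate partitions $\Omega$ into \emph{fibres} $\phi$. On each fibre it determines a set $\mathcal C$ of functions $\phi\to\Fbb$, called \emph{words}, and a permutation $\pi$ of $\mathcal C$.
\begin{itemize}
\item For a line gate, a fibre is obtained by varying $z_i$ alone, so $\phi\cong\Fbb^*$. The words are the $q^3$ polynomials of degree at most two, and $\pi$ multiplies the quadratic coefficient by $\omega$.
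\item For a point gate, a fibre is obtained by varying the three coordinates of $\alpha$ that belong to its registers, so $\phi\cong\Fbb^3$. The words are the $q^4$ affine functions. The map $\pi$ keeps the constant term and sends the linear coefficients $(e_1,e_2,e_3)$ to $(e_1,e_2,e_3+\psi(z,e_1,e_2))$.
\end{itemize}
On each fibre of gate $\ell$, the table $\tau_{\ell-1}$ restricts to a word $h$, which we call the \emph{true word}, and $\tau_\ell$ restricts to $\pi h$. The fibres, the words and $\pi$ can be read off from the gate. Only $h$ depends on the earlier computation.

Put $\nu=1-1/q$. Let $\agr(g,h)$ be the number of points of $\phi$ at which the words $g$ and $h$ agree, and define their correlation
\[
\rho(g,h)=\frac{\agr(g,h)-|\phi|/q}{\nu|\phi|}.
\]
Then $\rho(h,h)=1$. For a line gate, distinct words agree in at most two points, so $|\rho|\le(q+1)/(q-1)^2\le2/q$. For a point gate, words with different linear parts agree in $q^2$ points and have $\rho=0$. The $q-1$ other words with the same linear part as $h$ have $\rho=-1/(q-1)$. In both cases $\sum_{g\ne h}\rho(g,h)^4\le16/q$, and this holds for every choice of $h$.

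We also need an exact symmetry. Define the \emph{type} of a word $g$ as the pair $\big(\agr(g,h),\agr(\pi g,\pi h)\big)$, where $h$ is the true word. We count the words of each type that take a given value at a given point.

For a line gate, $\pi$ is linear, so the type of $g$ records the numbers of zeros in $\Fbb^*$ of $d=g-h$ and of $\pi d$. For $s,s'\in\Fbb^*$, the bijection $d(\,\cdot\,)\mapsto s'd(s\,\cdot\,)$ commutes with $\pi$ and preserves both numbers. It carries the condition $d(r)=e$ to $d(r/s)=s'e$, and does the same for $\pi d$. So the number of $d$ of a given type with $d(r)=e$ depends only on whether $e=0$, and the same holds for the condition $(\pi d)(r)=e$.

For a point gate there are three types: $g=h$; $g\ne h$ with the same linear part; and a different linear part. The permutation $\pi$ preserves these relations. The numbers of words of the three types with $g(r)=e$ are $(1,0,q^3-1)$ if $e=h(r)$, and $(0,1,q^3-1)$ otherwise. The same counts hold for $\pi g$ and $\pi h$. This proves the following lemma.

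\begin{lemma}[Separation and symmetry]
\label{lem:code}
Fix a gate.
\begin{enumerate}
\item[(i)] For every word $g_0$, we have $\sum_{g\ne g_0}\rho(g,g_0)^4\le16/q$.
\item[(ii)] For any fibre $\phi$, any $r\in\phi$ and any $e\in\Fbb$, the number of words $g$ of a given type with $g(r)=e$ depends only on the type and on whether $e=h(r)$. The number with $(\pi g)(r)=e$ depends only on the type and on whether $e=(\pi h)(r)$.
\end{enumerate}
In particular, each type contains the same number of words in every fibre.
\end{lemma}

\subsection{The objective and its minimizer}

We can now state the reduction. We write $[\,\cdot\,]$ for the indicator of a condition.

\begin{method}[From a matrix program to a convex quartic]
\label{alg:reduction}
\end{method}
\begin{enumerate}
\item Compile the program into $L_0$ gates by Lemma~\ref{lem:gates}. Set $K=\max(100L_0,\,m,\,10^7)$, and append point gates with $\psi=0$ until there are $L=K-1$ gates. Choose a prime $q$ with $K^8\le q\le2K^8$, and put
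\[
\mu=K^{-7},\qquad \gamma=\frac{\mu}{\nu q^3},\qquad \Lambda=8q^2,\qquad\kappa=q^{12}.
\]
\item Introduce \emph{symbol variables} $\sigma_\ell(r,e,j)$ for $0\le\ell\le L$, $r\in\Omega$, $e\in\Fbb$ and $1\le j\le q^7$. Introduce \emph{word variables} $y_\ell(r,g)$ for $1\le\ell\le L$, $r\in\Omega$, and each word $g$ on the fibre of gate $\ell$ through $r$. Write $\wbf=(\sigma,y)$. The index $j$ only makes copies, so that the symbols will carry most of the norm.
\item For a fibre $\phi$ and a word $g$ on it, define the linear form
\[
\cor_\phi(g,\sigma_\ell)=\frac1{\nu q^5|\phi|}\sum_{r\in\phi}\sum_{e,j}\Big([e=g(r)]-\frac1q\Big)\sigma_\ell(r,e,j).
\]
Define a linear map $B$ from symbol variables to word variables by
\[
(B\sigma)_\ell(r,g)=\cor_\phi(g,\sigma_{\ell-1})-\cor_\phi(\pi g,\sigma_\ell),
\]
where $\phi$ is the fibre of gate $\ell$ through $r$.
\item Let $U_0(r,e,j)=q^{-2}\big([e=0]-1/q\big)$, and set
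\begin{align}
G(\wbf)=\gamma\big(\|\sigma\|^2-2K\langle U_0,\sigma_0\rangle\big)+\|y-B\sigma\|^2+\|\sigma\|_4^4+\|y\|_4^4. \label{eq:G}
\end{align}
\item Output $f(\xbf)=\Lambda^{-4}G(\Lambda\xbf)$, the parameter $\kappa$, and the set $S$ of symbol variables with $e\ne0$.
\end{enumerate}

The function $f$ has the form \eqref{eq:f}, and $G$ is strongly convex. No table other than $\tau_0$ enters their definitions. We will show that the minimizer $\wbf_*=(\sigma_*,y_*)$ of $G$ nevertheless displays all the tables. Define
\[
U_\ell(r,e,j)=q^{-2}\Big([e=\tau_\ell(r)]-\frac1q\Big),\qquad \sigma^\circ=(U_0,\dots,U_L),\qquad\wbf^\circ=(\sigma^\circ,0).
\]
Each $U_\ell$ is orthogonal to the constant vectors, and $\cor_\phi(g,\cdot)$ vanishes on them. Direct summation gives
\begin{align}
\|U_\ell\|^2=\nu q^3|\Omega|=\frac{\mu|\Omega|}{\gamma},\qquad \|U_\ell\|_4^4\le\frac{|\Omega|}q, \label{eq:norms}
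\end{align}
and, on a fibre of gate $\ell$ with true word $h$,
\begin{align}
\cor_\phi(g,U_{\ell-1})=\rho(g,h),\qquad\cor_\phi(\pi g,U_\ell)=\rho(\pi g,\pi h). \label{eq:cor}
\end{align}

We first confine the minimizer to a subspace. Group the symbol variables into classes according to $\ell$ and to whether $e=\tau_\ell(r)$. Group the word variables according to $\ell$ and to the type of $g$. Let $\mathcal V$ be the space of vectors that are constant on each class. For $\wbf\in\mathcal V$, each $\sigma_\ell$ equals $c_\ell U_\ell$ plus a constant vector, for some real $c_\ell$. By \eqref{eq:cor},
\begin{align}
(B\sigma)_\ell(r,g)=c_{\ell-1}\,\rho(g,h)-c_\ell\,\rho(\pi g,\pi h), \label{eq:Bsigma}
\end{align}
which depends only on $\ell$ and the type of $g$.

Conversely, let $y$ be constant on classes, and write $y_\ell(g)$ for its value on the type of $g$. Gate $\ell$ contributes
\[
\frac1{\nu q^5}\sum_g\Big([e=g(r)]-\frac1q\Big)y_\ell(g)
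\]
to $(B^{\mathsf T}y)_{\ell-1}(r,e,j)$. By Lemma~\ref{lem:code}(ii), this depends only on whether $e=\tau_{\ell-1}(r)$. In the same way, its contribution to $(B^{\mathsf T}y)_\ell(r,e,j)$ depends only on whether $e=\tau_\ell(r)$. Thus $B$ and $B^{\mathsf T}$ both preserve the property of being constant on classes.

The space $\mathcal V$ also contains the coefficient vector of the linear term of $G$, and it is closed under taking entrywise cubes. Hence $\nabla G$ maps $\mathcal V$ into itself. At the minimizer of $G$ restricted to $\mathcal V$, the gradient is both in $\mathcal V$ and orthogonal to $\mathcal V$, so it vanishes. Finally, every nonempty class contains at least one variable for each $r\in\Omega$. We summarize.

\begin{lemma}[Invariant subspace]
\label{lem:invariant}
We have $\nabla G(\mathcal V)\subseteq\mathcal V$ and $\wbf_*\in\mathcal V$. Every $\wbf\in\mathcal V$ satisfies $\|\wbf\|_\infty\le\|\wbf\|/\sqrt{|\Omega|}$.
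\end{lemma}

We now locate $\wbf_*$ by comparing values of $G$. Take the trial point $(\sigma^\circ,B\sigma^\circ)$, for which all $c_\ell=1$. Expression \eqref{eq:Bsigma} then vanishes at $g=h$. Lemma~\ref{lem:code}(i) and the inequality $(s-s')^4\le8(s^4+s'^4)$ give $\|B\sigma^\circ\|_4^4\le256L|\Omega|/q$. Using \eqref{eq:norms} and $K/q\le\mu$, we obtain
\begin{align}
G(\wbf_*)\le-K\mu|\Omega|+257\mu|\Omega|. \label{eq:upper}
\end{align}

For a lower bound, let $\wbf\in\mathcal V$. Expanding $\|\sigma-\sigma^\circ\|^2$ with \eqref{eq:norms} gives
\begin{align}
\gamma\big(\|\sigma\|^2-2K\langle U_0,\sigma_0\rangle\big)=\gamma\|\sigma-\sigma^\circ\|^2-K\mu|\Omega|+2\mu|\Omega|\sum_{\ell=0}^L(c_\ell-c_0). \label{eq:expand}
\end{align}
Put $\Delta_\ell=c_{\ell-1}-c_\ell$, and let $s_\ell$ be the common value of $y_\ell$ on the true words. By \eqref{eq:Bsigma}, $(B\sigma)_\ell(r,h)=\Delta_\ell$. Keeping only the true words, we get
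\begin{align}
\|y-B\sigma\|^2+\frac12\|y\|_4^4\ge|\Omega|\sum_{\ell=1}^L\Big((s_\ell-\Delta_\ell)^2+\frac12s_\ell^4\Big). \label{eq:true}
\end{align}
Let $\beta=2\mu K=2K^{-6}$. For $s\ge0$ we have $\beta s\le s^2+\beta^2/4$ and $\beta s\le s^4/2+\beta^{4/3}$. Also $\beta^2/4+\beta^{4/3}\le3K^{-8}$. Therefore
\begin{align}
2\mu\Big|\sum_{\ell=0}^L(c_\ell-c_0)\Big|\le\beta\sum_{\ell=1}^L\big(|s_\ell-\Delta_\ell|+|s_\ell|\big)\le\sum_{\ell=1}^L\Big((s_\ell-\Delta_\ell)^2+\frac12s_\ell^4\Big)+3\mu. \label{eq:young}
\end{align}
Equations \eqref{eq:expand}--\eqref{eq:young} show that
\[
G(\wbf)\ge\gamma\|\sigma-\sigma^\circ\|^2+\frac12\|y\|_4^4-(K+3)\mu|\Omega|.
\]
We apply this to $\wbf_*$ and compare with \eqref{eq:upper}:
\[
\gamma\|\sigma_*-\sigma^\circ\|^2+\frac12\|y_*\|_4^4\le260\,\mu|\Omega|.
\]
Since $\gamma\|\wbf^\circ\|^2=K\mu|\Omega|$, it follows that $\|\sigma_*-\sigma^\circ\|^2\le(260/K)\|\wbf^\circ\|^2$. There are at most $Kq^4|\Omega|$ word variables, so the Cauchy--Schwarz inequality gives
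\[
\|y_*\|^2\le\big(Kq^4|\Omega|\cdot520\,\mu|\Omega|\big)^{1/2}\le q^2|\Omega|\le\|\wbf^\circ\|^2/K.
\]
As $261/K\le10^{-4}$, we arrive at the central estimate.

\begin{lemma}[The minimizer displays the computation]
\label{lem:minimizer}
We have $\|\wbf_*-\wbf^\circ\|\le0.01\,\|\wbf^\circ\|$, where $\|\wbf^\circ\|^2=K\nu q^3|\Omega|$.
\end{lemma}

\subsection{Checking the promises}

Note that $\xbf_*=\wbf_*/\Lambda$, and that $\nabla f$ also maps $\mathcal V$ into itself.

\emph{Promise (P1).} The absolute values in each row of $B$ sum to at most $4q^2$. For each of at most two gates, a column of $B$ has at most $|\phi|q^4$ nonzero entries, each of size at most $1/(q^5|\phi|)$. So the absolute column sums are at most $2/q$. The squared norm of a matrix is at most the product of its largest absolute row and column sums, and hence $\|B\|^2\le8q$.

Let $Q(\wbf)=\gamma\|\sigma\|^2+\|y-B\sigma\|^2$. Since $q^{-4}\le\gamma\le1$, we have
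\[
Q(\wbf)\le17q\|\wbf\|^2,\qquad\|\wbf\|^2\le(1+16q)\|\sigma\|^2+2\|y-B\sigma\|^2\le17q^5Q(\wbf).
\]
Now $\frac12\xbf^{\mathsf T}A\xbf=\Lambda^{-2}Q(\xbf)$, so $(544q^9)^{-1}\Ibb\preceq A\preceq\Ibb$, and $544q^9\le\kappa$. A row of $A$ involves at most two gates, and one fibre of each. It therefore has at most $4q^{11}+2q^7\le\kappa$ nonzero entries. The vector $\bbf$ equals $2\gamma K\Lambda^{-3}U_0$ on the variables $\sigma_0$ and vanishes elsewhere, so $\|\bbf\|_\infty\le1$.

\emph{Promise (P2).} Lemma~\ref{lem:minimizer} and $K\le q$ give $\|\xbf_*\|\le2q^2\sqrt{|\Omega|}/\Lambda=\sqrt{|\Omega|}/4$. By Lemma~\ref{lem:invariant},
\begin{align}
\mathcal B=\{\xbf\in\mathcal V:\|\xbf-\xbf_*\|\le\|\xbf_*\|\}\subseteq\mathscr D. \label{eq:ball}
\end{align}
The descent step preserves $\mathcal V$, fixes $\xbf_*$, and does not increase distances between points of $\mathscr D$. Hence it maps $\mathcal B$ into itself. Since $\xbf_0=0\in\mathcal B$, all iterates lie in $\mathscr D$.

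\emph{Promise (P3).} There are $n\le2Kq^8|\Omega|$ variables. Thus
\[
\|\xbf_*\|^2\ge\frac{\|\wbf^\circ\|^2}{4\Lambda^2}\ge\frac{\nu n}{512q^9}\ge\frac n\kappa.
\]

\emph{Promise (P4).} Measuring $\ket{\wbf^\circ}$ gives a uniformly random pair $(\ell,r)$, together with a value $e$ that equals $\tau_\ell(r)$ with probability $\nu$. With probability at least $0.99$ we have $\ell\ge L_0$, and then $\tau_\ell$ is the final table. If $\chi=0$, that table is zero, so $p_S(\wbf^\circ)\le0.01+1/q$. If $\chi=1$, then by Lemma~\ref{lem:gates} it is a nonzero linear form in $\alpha$ for every $z$. It is then nonzero on a fraction $\nu$ of $\Omega$, so $p_S(\wbf^\circ)\ge0.99\,\nu^2$. By Lemma~\ref{lem:minimizer}, $p_S(\xbf_*)$ is within $0.01$ of $p_S(\wbf^\circ)$.

\begin{lemma}[Correctness of the reduction]
\label{lem:reduction}
The output of Algorithm~\ref{alg:reduction} satisfies (P1)--(P4), and $p_S(\xbf_*)\ge0.9$ exactly when $\chi=1$.
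\end{lemma}

\subsection{Objectives given by a circuit: running time}

Apply Algorithm~\ref{alg:reduction} to the program of Lemma~\ref{lem:program}(a), and number the variables in mixed radix. Then $K$, $q$ and $\kappa$ are $\poly(N)$, and $N\le\log n\le\poly(N)$. Each entry of $A$ is a sum of $\poly(q)$ explicit rationals. To list a row, we only need $\pi$ on one fibre of each of at most two gates. This requires at most two evaluations of generating polynomials of constants. The describing circuit can therefore be built in time $\poly(N)$, and Convex Descent is $\mathsf{PSPACE}$-hard.

For membership in $\mathsf{PSPACE}$, take any instance and let $T=20\kappa$. Run the descent, but after each step clip every coordinate to $[-1/2,1/2]$ and round it toward zero to $d$ binary digits. Clipping does not increase the distance to a point of $\mathscr D$. So the result $\tilde\xbf_T$ satisfies
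\[
\|\tilde\xbf_T-\xbf_T\|\le T2^{-d}\sqrt n\le T2^{-d}\sqrt\kappa\,\|\xbf_*\|,
\]
which is at most $0.01\|\xbf_*\|$ for some $d=\mathcal O(\log 2\kappa)$. Each coordinate depends on at most $\kappa$ coordinates of the previous iterate. A depth-first recursion thus computes any coordinate of $\tilde\xbf_T$ in polynomial space, and in time $\kappa^T$ times a polynomial. Summing squares over all coordinates gives $p_S(\tilde\xbf_T)$, which decides the instance by \eqref{eq:conv}.

Finally, take any state within trace distance $1/3$ of $\ket{\xbf_*}$ or of $\ket{\xbf_T}$. By \eqref{eq:conv}, measuring it gives an outcome in $S$ with probability at least $0.55$ if $\chi=1$, and at most $0.45$ if $\chi=0$. We have proved our main result.

\begin{theorem}
\label{thm:time}
Convex Descent is $\mathsf{PSPACE}$-complete under polynomial-time many-one reductions. It remains hard when $\kappa$ and the size of the describing circuit are $\polylog n$.

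Consequently, suppose that a quantum algorithm, given such an instance and $T=20\kappa$, outputs one state within trace distance $1/3$ of $\ket{\xbf_T}$ or of $\ket{\xbf_*}$. If it runs in time $\poly(T,\log n)$, then $\mathsf{BQP}=\mathsf{PSPACE}$. If it runs in time $2^{T^{o(1)}}\polylog n$, then every language in $\mathsf{PSPACE}$ can be decided in quantum time $2^{N^{o(1)}}$.
\end{theorem}

\subsection{Objectives listed explicitly: number of qubits}

Now apply Algorithm~\ref{alg:reduction} to the program of Lemma~\ref{lem:program}(b). Here $q=N^{\Theta(1)}$ and $k+m=\Theta(\log N)$. Hence $\log n=\Theta(\log^2N)$ and $\kappa=2^{\mathcal O(\sqrt{\log n})}$. The name of a variable has $\mathcal O(\log^2N)$ bits. The generating polynomial of a constant can be evaluated by adding up its $\poly(N)$ terms. So the entire instance can be printed by a machine with workspace $\mathcal O(\log^2N)$.

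By Lemma~\ref{lem:watrous}, a quantum algorithm with workspace $\polylog n$ yields a deterministic one with workspace $\polylog n$. We compose the latter with the reduction, recomputing each bit of the instance when it is needed. This gives our second result.

\begin{theorem}
\label{thm:space}
Every language in $\mathsf P$ reduces, in deterministic space $\mathcal O(\log^2N)$, to explicit Convex Descent with $\kappa=n^{o(1)}$. Consequently, if a bounded-error quantum algorithm solves the explicit problem for $\kappa\le n$ with total workspace $\polylog n$, then $\mathsf P\subseteq\mathsf{DSPACE}(\polylog N)$.
\end{theorem}

The workspace counts both qubits and classical control bits, but not the read-only input. By padding, the inclusion in Theorem~\ref{thm:space} would imply $\mathsf{EXP}=\mathsf{PSPACE}$. It would also follow from a logspace-uniform classical circuit of polylogarithmic depth for the problem. In this sense, minimizing a well-conditioned convex quartic is inherently sequential, even at constant accuracy.

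\section{Discussion}
\label{sec:discussion}

\noindent\textbf{Why an encoding is needed.} Take two instances $f,f'$ with the same $n$ and $\kappa$, whose data differ in at most $\epsilon n$ rows. The vector $\nabla f'(\xbf_*)$ is supported on those rows, and its entries have size at most $3\kappa$. Strong convexity and (P3) give
\[
\|\xbf_*-\xbf_*'\|\le3\kappa^{5/2}\sqrt\epsilon\,\|\xbf_*\|.
\]
So the answer survives a change to an inverse-polylogarithmic fraction of the rows. A gate-by-gate layout of an exponentially large circuit, where one gate can flip the output, would not have this property.\\

\noindent\textbf{Why the exponent is four.} A line gate has about $q^3$ wrong words, with correlations of order $1/q$. Their fourth powers add up to $\mathcal O(1/q)$, whereas their squares add up to order $q$. In fact,
\[
\sum_g\rho(g,h)\,\rho(\pi g,\pi h)=0\qquad\text{when }\omega\ne1,
\]
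because the linear forms $d\mapsto d(r)$ and $d\mapsto(\pi d)(r')$ are independent for all $r,r'\in\Fbb^*$. With squares in place of fourth powers, the wrong words would cancel the true one exactly, and no signal would cross the gate.\\

\noindent\textbf{Comparison with Ref.~\cite{nghiem}.} That work observes that strong convexity gives $T=\mathcal O(\log(1/\delta))$ for accuracy $\delta$, so that $c^T$ becomes a power of $1/\delta$. The constant in this bound on $T$ is proportional to the condition number, and it reappears in the exponent. Theorem~\ref{thm:time} shows that, unless $\mathsf{BQP}=\mathsf{PSPACE}$, no method makes the dependence on the condition number polynomial once separable terms are coupled by a sparse quadratic. This holds at constant $\delta$ and for any internal representation of the iterate. It covers a diagonal block encoding of $\xbf_T$ to a sufficiently small error $1/\poly(\kappa)$, since (P3) lets one extract the state from it. Coherent access to the coefficients does not help either, because our circuits implement that access efficiently. Conversely, the recursion before Theorem~\ref{thm:time} computes any entry of $\tilde\xbf_T$ classically in time $\kappa^T\polylog n$. A bound of that form is therefore not, by itself, evidence of a quantum advantage.\\

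\noindent\textbf{Contractive differential equations.} The gradient flow of our instances is
\[
\dot x_i=-(A\xbf)_i+b_i-4x_i^3,\qquad\xbf(0)=0.
\]
Any two trajectories of this equation approach each other at rate at least $1/\kappa$. By Lemma~\ref{lem:invariant} the solution stays in $\mathcal V$, and by \eqref{eq:ball} it stays in $\mathscr D$. At time $5\kappa=\polylog n$ it is within $0.01\|\xbf_*\|$ of $\xbf_*$. Preparing its state is therefore $\mathsf{PSPACE}$-hard. Thus sparsity, bounded entries and global contraction together do not suffice for efficient quantum simulation, unless $\mathsf{BQP}=\mathsf{PSPACE}$.\\

\noindent\textbf{Scope and possible improvements.} Our minimizers have Euclidean norm $\sqrt n/\poly(\kappa)$, as the read-out of a diagonal encoding requires. The theorems do not address unit-norm iterates with bounded coefficient tensors, which is the setting of Ref.~\cite{rebentrost}. We have not optimized the polynomial relating $\kappa$ to $N$, and its degree is large. If some language in $\mathsf{PSPACE}$ needs quantum time $2^{N^{\Omega(1)}}$, we obtain a lower bound $2^{T^{c}}$ for a small $c>0$, against the upper bound $2^{\mathcal O(T\log\kappa)}\polylog n$. The reduction in Theorem~\ref{thm:space} has quasi-polynomial size, so it does not establish $\mathsf P$-completeness under logspace reductions.

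\section{Conclusion}
\label{sec:conclusion}

We have determined the complexity of well-conditioned convex gradient descent on the box, for objectives of the form \eqref{eq:f} given by a classical circuit. A quadratic objective leads to a problem in $\mathsf{BQP}$, and adding $\sum_ix_i^4$ makes it $\mathsf{PSPACE}$-complete. Classical gradient descent converges at the same rate in both cases. Under standard complexity assumptions, the savings in time and space of quantum linear algebra therefore do not extend to general convex objectives.

It remains open whether the hardness persists for constant sparsity, and what the exact exponent is in the dependence on $T$. It would also be useful to know which restrictions on the coupling $A$ leave room for an exponential quantum speedup with a strongly nonlinear objective.

\begin{thebibliography}{99}
\bibitem{hhl} A. W. Harrow, A. Hassidim and S. Lloyd, Quantum algorithm for linear systems of equations, Phys. Rev. Lett. 103, 150502 (2009).
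\bibitem{qsvt} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, STOC (2019).
\bibitem{rebentrost} P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione and S. Lloyd, Quantum gradient descent and Newton's method for constrained polynomial optimization, New J. Phys. 21, 073023 (2019).
\bibitem{nghiem} N. A. Nghiem, Simple quantum gradient descent without coherent oracle access, arXiv:2412.18309.
\bibitem{nghiem2} N. A. Nghiem, Quantum algorithms without coherent quantum access, arXiv:2503.02515.
\bibitem{kp} I. Kerenidis and A. Prakash, Quantum gradient descent for linear systems and least squares, Phys. Rev. A 101, 022316 (2020).
\bibitem{abrams} D. S. Abrams and S. Lloyd, Nonlinear quantum mechanics implies polynomial-time solution for NP-complete and \#P problems, Phys. Rev. Lett. 81, 3992 (1998).
\bibitem{liu} J.-P. Liu, H. {\O}. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa and A. M. Childs, Efficient quantum algorithm for dissipative nonlinear differential equations, PNAS 118, e2026805118 (2021).
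\bibitem{lewis} D. Lewis, S. Eidenbenz, B. Nadiga and Y. Suba\c{s}{\i}, Limitations for quantum algorithms to solve turbulent and chaotic systems, Quantum 8, 1509 (2024).
\bibitem{brustle} N. Br\"ustle and N. Wiebe, Quantum and classical algorithms for nonlinear unitary dynamics, arXiv:2407.07685.
\bibitem{ameri} A. Ameri, J. Carolan, A. M. Childs and H. Krovi, Quantum lower bounds for simulating fluid dynamics, arXiv:2603.12161.
\bibitem{jennings} D. Jennings, K. Korzekwa, M. Lostaglio, A. T. Sornborger, Y. Suba\c{s}{\i} and G. Wang, Quantum algorithms for general nonlinear dynamics based on the Carleman embedding, arXiv:2509.07155.
\bibitem{bravyi} S. Bravyi, A. Byrne, M. Zayats and S. Zhuk, Quantum algorithms for stochastic nonlinear differential equations, arXiv:2606.08349.
\bibitem{fghs} J. Fearnley, P. Goldberg, A. Hollender and R. Savani, The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS, STOC (2021).
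\bibitem{crw} V. Chatziafratis, T. Roughgarden and J. R. Wang, On the computational power of online gradient descent, arXiv:1807.01280.
\bibitem{dg} J. Diakonikolas and C. Guzm\'an, Lower bounds for parallel and randomized convex optimization, arXiv:1811.01903.
\bibitem{gkns} A. Garg, R. Kothari, P. Netrapalli and S. Sherif, No quantum speedup over gradient descent for non-smooth convex optimization, arXiv:2010.01801.
\bibitem{dlr} D. Dobkin, R. J. Lipton and S. Reiss, Linear programming is log-space hard for P, Inf. Process. Lett. 8, 96 (1979).
\bibitem{lfkn} C. Lund, L. Fortnow, H. Karloff and N. Nisan, Algebraic methods for interactive proof systems, J. ACM 39, 859 (1992).
\bibitem{shamir} A. Shamir, IP $=$ PSPACE, J. ACM 39, 869 (1992).
\bibitem{shen} A. Shen, IP $=$ PSPACE: simplified proof, J. ACM 39, 878 (1992).
\bibitem{fk} U. Feige and J. Kilian, Making games short, STOC (1997).
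\bibitem{boc} M. Ben-Or and R. Cleve, Computing algebraic formulas using a constant number of registers, SIAM J. Comput. 21, 54 (1992).
\bibitem{bennett} C. H. Bennett, Time/space trade-offs for reversible computation, SIAM J. Comput. 18, 766 (1989).
\bibitem{cm} J. Cook and I. Mertz, Tree evaluation is in space $O(\log n\cdot\log\log n)$, STOC (2024).
\bibitem{kh} D. Krotov and J. J. Hopfield, Dense associative memory for pattern recognition, NeurIPS (2016).
\bibitem{tashma} A. Ta-Shma, Inverting well conditioned matrices in quantum logspace, STOC (2013).
\bibitem{watrous} J. Watrous, On the complexity of simulating space-bounded quantum computations, Comput. Complexity 12, 48 (2003).
\end{thebibliography}

\appendix
\section{Preliminaries}
\label{sec:prelim}

This appendix states the published results used above. The first two serve only for the comparison with quadratic objectives. The third is used for the last assertion of Theorem~\ref{thm:space}.

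\begin{lemma}[\cite{hhl} Linear systems]
\label{lem:hhl}
Let $\kappa^{-1}\Ibb\preceq A\preceq\Ibb$ be an $n\times n$ matrix with at most $\kappa$ nonzero entries per row. Given circuits that list the rows of $A$ and prepare $\ket{\bbf}$, one can prepare $\ket{A^{-1}\bbf}$ to error $\epsilon$ in time polynomial in $\log n$, $\kappa$, $1/\epsilon$ and the sizes of the circuits.
\end{lemma}

\begin{lemma}[\cite{tashma} Inversion in logarithmic space]
\label{lem:tashma}
Given an explicit $n\times n$ matrix with singular values between $1/\poly(n)$ and $1$, a quantum machine with workspace $\mathcal O(\log n)$ can approximate the entries of its inverse to additive error $1/\poly(n)$, with high probability.
\end{lemma}

\begin{lemma}[\cite{watrous} Simulation of quantum space]
\label{lem:watrous}
Let $s$ be a space-constructible bound that is at least logarithmic in the input length. A bounded-error quantum computation in space $s$, with algebraic amplitudes and with intermediate measurements allowed, can be simulated deterministically in space $\mathcal O(s^2)$.
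\end{lemma}

\end{document}
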